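\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\prob}{\mathrm{Pr}}
\newcommand{\topa}{\mathrm{top}}

\begin{document}
\title{Minimax Regret of One-Sided Full-Information Bandit and Directed Feedback Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimax Regret of One-Sided Full-Information Bandit}
\institute{}
\maketitle

\begin{abstract}
In the one-sided full-information bandit there are $K$ arms, and playing arm $i$ reveals the rewards of all arms $j\ge i$. For stochastic rewards and time horizon $T$, Zhao and Chen proved the regret bound $O(\sqrt{T\log(KT)})$. We improve it to the optimal $O(\sqrt{T\log K})$, with an algorithm that also has a logarithmic distribution dependent bound. More generally, we obtain stochastic regret $O(\sqrt{\alpha T\log(eK/\alpha)})$ on every directed feedback graph with self-loops and independence number $\alpha$, which is the best possible bound in terms of $K$, $\alpha$ and $T$.
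We then prove that these rates cannot be achieved against an adversary. For $T\ge K$, the adversarial minimax regret is $\Theta(\sqrt T\log K)$ for the one-sided bandit and $\Theta(\sqrt{\alpha T}\log(eK/\alpha))$ for the worst directed graph. Thus, in the worst case, directed graphs are as easy as undirected graphs for stochastic rewards and strictly harder for adversarial rewards.
\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, a player chooses one of $K$ arms in each of $T$ rounds and collects its reward. The {\em regret} measures how much the player loses in expectation compared with the best fixed arm. Its worst-case size depends on the feedback. It is $\Theta(\sqrt{KT})$ if only the chosen arm is observed and $\Theta(\sqrt{T\log K})$ if all arms are observed. In both cases the rate is the same for stochastic and for adversarial rewards.

The {\em one-sided full-information bandit} lies between these two cases: playing arm $i$ reveals the arms $i,i+1,\dots,K$ (Section~\ref{sec-model}). Cesa-Bianchi et al.~\cite{CGGG17} introduced it to model reserve prices in repeated second-price auctions, where the bids above the posted reserve determine the revenue of every higher reserve. For stochastic rewards, Zhao and Chen~\cite{ZC19} gave an elimination algorithm, ELIM, with regret at most $4\sqrt{2T\ln(KT^2)}+3$, and a lower bound of $\Omega(\sqrt{T\log K})$.

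In this paper, we close this gap with the upper bound $5\sqrt{T\ln K}+15\sqrt T$, and we give a distribution dependent bound for the same algorithm. We then extend the distribution independent bound to all directed feedback graphs with self-loops (Section~\ref{sec-alg-ana}). One might hope to derive such bounds from a sharper analysis of an adversarial algorithm, as has been done for undirected graphs. We rule this out with a new adversarial lower bound, which is tight up to a constant factor (Section~\ref{sec-low}). Table~\ref{tab} shows the resulting rates. Two auxiliary proofs are given in the supplementary material.

\begin{table}[h]
\centering
\caption{Minimax regret up to absolute constants, for $T\ge K$ and $L=\ln(eK/\alpha)$. The first and last rows refer to the worst graph with $K$ arms, all self-loops and independence number $\alpha$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
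\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
Feedback & Stochastic & Adversarial\\
\hline
Undirected graphs \cite{EECC23,CHZ24} & $\sqrt{\alpha TL}$ & $\sqrt{\alpha TL}$\\
One-sided (this paper) & $\sqrt{T\ln K}$ & $\sqrt{T}\,\ln K$\\
Directed graphs (this paper) & $\sqrt{\alpha TL}$ & $\sqrt{\alpha T}\,L$\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}

\textbf{Multi-armed bandit:}
The MOSS algorithm of Audibert and Bubeck~\cite{AB09} attains regret $O(\sqrt{KT})$ by allowing estimates based on more samples to fail with larger probability. Auer and Ortner~\cite{AO10} use such confidence levels in phased elimination. Wang~\cite{Wang26} uses them to remove all logarithmic factors from phased elimination for linear bandits, charging each failure at the scale of the gaps that are still active. Our confidence levels follow the same idea. Eliminating against a separately selected reference arm, as our second algorithm does, appears in the best arm identification method of Karnin et al.~\cite{KKS13}.

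\textbf{Multi-armed bandit with undirected graph feedback:}
Feedback graphs are due to Mannor and Shamir~\cite{MS11}. For undirected graphs, Eldowa et al.~\cite{EECC23} prove the adversarial bound $O(\sqrt{\alpha T\log(eK/\alpha)})$, and Chen, He and Zhang~\cite{CHZ24} prove a matching lower bound on disjoint cliques. The upper bound of \cite{CHZ24} applies to directed graphs through a clique cover, but gives only $O(\sqrt{KT})$ for one-sided feedback. The analysis of UCB-N and Thompson sampling in \cite{LTW20} also assumes an undirected graph.

\textbf{Multi-armed bandit with directed graph feedback:}
Here the known bounds have additional logarithmic factors. For adversarial rewards, Alon et al.~\cite{ACDK15} obtain $O(\sqrt{\alpha T}\log(KT))$, Zimmert and Lattimore~\cite{ZL19} obtain $O(\sqrt{\alpha T\log^3K})$, and EXP3-RTB~\cite{CGGG17} has regret $O(\sqrt{T\log K\log T})$ in the one-sided case. The directed case is also discussed in \cite{EECC23}. The stochastic elimination algorithm of \cite{CHK16}, the best-of-both-worlds algorithm of \cite{ITH22} and the recent first-order bounds of \cite{ZZLM26} give $\sqrt{\alpha T}$ up to logarithmic factors in $K$ and $T$. To our knowledge, it was not known whether the undirected rate is attainable on directed graphs, for either kind of reward. Theorems~\ref{graph} and~\ref{lower} answer the two questions. Our lower bound compares a null instance with a mixture of alternatives, as in \cite{CHZ24}. Its new ingredient is an instance whose gaps move along the order of the arms over time.

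\section{Model}\label{sec-model}

We state the model for a general feedback graph, with the one-sided bandit as a special case. Throughout, $K\ge2$ and $[K]=\{1,\dots,K\}$.

\begin{definition}[Bandit with Directed Feedback Graph]
The player knows a directed graph $G$ on $[K]$ with $i\to i$ for every $i$. In round $t$ the player chooses an arm $I_t$, gains $X^{(t)}_{I_t}$, and observes $X^{(t)}_j$ for all $j$ with $I_t\to j$. In the stochastic setting, the vectors $X^{(t)}\in[0,1]^K$ are i.i.d., with arbitrary dependence among coordinates. In the adversarial setting, they are arbitrary vectors in $[0,1]^K$ fixed before the game. The one-sided full-information bandit is the case where $i\to j$ if and only if $i\le j$.
\end{definition}

\begin{definition}[Regret]
The regret is $R_T=\max_{i}\E[\sum_{t=1}^T(X^{(t)}_i-X^{(t)}_{I_t})]$.
\end{definition}

In the stochastic setting, $\mu_i$ is the mean of arm $i$, $i^*$ is a best arm, and $\Delta_i=\mu_{i^*}-\mu_i$, so $R_T=\E[\sum_t\Delta_{I_t}]$. The independence number $\alpha$ is the largest size of a set of arms with no edge in either direction between distinct members. The one-sided bandit has $\alpha=1$. We write
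\[L=\ln(eK/\alpha)\ge1\]
and $y_+=\max\{y,0\}$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

\section{Algorithm and Regret Analysis}\label{sec-alg-ana}

\subsection{Elimination Based Algorithms}

Rewards are stochastic throughout this section. We begin with the one-sided bandit. Like ELIM, Algorithm~\ref{alg-one} plays the active arm of smallest index, and so observes every active arm. It differs from ELIM in working in phases, with fresh samples in each phase and a smaller confidence radius. With this radius the best arm may be eliminated, and we bound the resulting loss instead of excluding the event.

\begin{algorithm}[h]
\caption{Phased elimination for one-sided feedback}\label{alg-one}
\begin{algorithmic}[1]
\Require Time horizon $T$, parameter $\lambda\ge1$.
\State $S_0\gets[K]$.
\For{$r=0,1,\dots$ (stop after round $T$)}
\State Play arm $\min S_r$ for $n_r=2^r$ rounds.
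\State For $i\in S_r$, let $\hat\mu_i$ be the average reward of arm $i$ in these rounds.
\State $\rho_r\gets w_r+x_r$, where $w_r=\sqrt{\frac{\ln K}{2n_r}}$ and $x_r=\sqrt{\frac{2\ln(\lambda T/n_r)}{n_r}}$.
\State $S_{r+1}\gets\{i\in S_r\mid\hat\mu_i\ge\max_{j\in S_r}\hat\mu_j-\rho_r\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Distribution independent regret bound]\label{indep}
The regret of Algorithm~\ref{alg-one} is at most
\[\bar R:=5\sqrt{T\ln K}+5\sqrt{T\ln\lambda}+15\sqrt T.\]
In particular, it is $O(\sqrt{T\ln K})$ for $1\le\lambda\le K$.
\end{theorem}

\begin{theorem}[Distribution dependent regret bound]\label{dep}
Suppose that the best arm is unique. Let $\Delta=\min_{i\ne i^*}\Delta_i$ and $\Delta_-=\min_{i<i^*}\Delta_i$. The regret of Algorithm~\ref{alg-one} is
\[O\left(\frac{\ln\big(K\lambda(e+T\Delta_-^2)\big)}{\Delta_-}+\frac{\sqrt{\ln(K\lambda)}}{\lambda}\min\Big\{\frac1\Delta,\sqrt T\Big\}\right),\]
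where the first term is omitted if $i^*=1$.
\end{theorem}

The distribution dependent bound of \cite{ZC19} has order $\ln(KT)/\Delta_-$. Taking $\lambda=KT$ therefore recovers both bounds of \cite{ZC19} up to constants. Taking $\lambda=K$ gives the minimax rate together with $O(\ln(K+T\Delta_-^2)/\Delta_-+1/\Delta)$.

\begin{remark}
The term $1/\Delta$ also depends on the arms to the right of $i^*$, and has no counterpart in \cite{ZC19}. Proposition~\ref{tradeoff} shows that a minimax optimal algorithm cannot drop this term. It also shows that the worst-case regret of ELIM is $\Omega(\sqrt{T\ln T})$ already for $K=2$, so a change of algorithm is necessary.
\end{remark}

A general graph brings two more difficulties. There may be no active arm that reveals all the others, and a union bound over the arms costs $\ln K$, which can be much larger than $L$. The next lemma handles the first difficulty.

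\begin{lemma}\label{cover}
For every nonempty $S\subseteq[K]$ and integer $n\ge L$, there is a deterministic sequence $\textsc{Cover}(S,n)$ of at most $7\alpha n$ plays of arms in $S$, in which each arm of $S$ is observed at least $n$ times and played at most $n$ times.
\end{lemma}

For the second difficulty, Algorithm~\ref{alg-graph} selects a reference arm among the $\alpha$ empirically best arms and estimates its mean afresh. The selection uses MOSS, whose regret on $k$ stochastic arms with rewards in $[0,1]$ over $m\ge k$ rounds is at most $49\sqrt{km}$~\cite{AB09}. We assume $T\ge\alpha L$, since otherwise every algorithm has regret at most $T\le\sqrt{\alpha TL}$.

\begin{algorithm}[h]
\caption{Phased elimination for a directed feedback graph}\label{alg-graph}
\begin{algorithmic}[1]
\Require Graph $G$, its independence number $\alpha$, time horizon $T\ge\alpha L$.
\State $S_0\gets[K]$, $n_r\gets2^r\lceil L\rceil$, $\bar r\gets\min\{r\ge0\mid\alpha n_r\ge T\}$.
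\For{$r=0,1,\dots,\bar r$ (stop after round $T$)}
\State Play $\textsc{Cover}(S_r,n_r)$. Let $\hat\mu_i$ average the first $n_r$ observations of $i\in S_r$ in it.\label{ln-cover}
\State Let $B_r$ consist of the $\min\{\alpha,|S_r|\}$ arms of $S_r$ with the largest $\hat\mu_i$.
\State Run a new copy of MOSS on $B_r$ for $\alpha n_r$ rounds.\label{ln-moss}
\State Let $a_r$ be the arm played in a uniformly random one of these $\alpha n_r$ rounds.
\State Play $a_r$ for $n_r$ further rounds, and let $\hat v$ be their average reward.\label{ln-ref}
\State $S_{r+1}\gets\{a_r\}\cup\{i\in S_r\mid\hat\mu_i\ge\hat v-\rho_r\}$, where $\rho_r=\sqrt{\ln(n_{\bar r}/n_r)/n_r}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret bound for directed graphs]\label{graph}
On every directed graph with all self-loops, the regret of Algorithm~\ref{alg-graph} is $O(\sqrt{\alpha T\ln(eK/\alpha)})$.
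\end{theorem}

If $T$ is unknown, the doubling trick preserves Theorems~\ref{indep} and~\ref{graph} up to a constant factor.

\subsection{Proof of Theorem~\ref{indep}}\label{sec-indep}

The idea is to follow the best {\em surviving} arm. Its mean can drop in any phase, but the expected drops grow geometrically and add up to $O(1/\sqrt T)$.

In this subsection and the next, $r$ ranges over the integers $r\ge0$ with $2n_r\le T$. These are the phases that are followed by another phase. Let $m_r\le2n_r\le T$ be the number of rounds played in phase $r+1$. We write $\E_r$ and $\prob_r$ for conditioning on the history before phase $r$. Let $b_r$ be an arm of largest mean in $S_r$, with ties broken by index, and let $\xi_i=\hat\mu_i-\mu_i$ be the estimation errors in phase $r$. Define
\[\ell_r=\mu_{b_r}-\mu_{b_{r+1}},\quad Z_r=\max_{i\in S_r}\xi_i-\xi_{b_r},\quad U_r=Z_r+\rho_r,\quad V_r=Z_r-\rho_r.\]
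Both $\ell_r$ and $Z_r$ are nonnegative.

\begin{lemma}\label{phase}
For each $r$ the following hold.
\begin{enumerate}
\item If $b_r\in S_{r+1}$, then $\ell_r=0$. Otherwise $\ell_r<V_r$.
\item Every $i\in S_{r+1}$ satisfies $\mu_{b_r}-\mu_i\le U_r$.
\item $\E_r[Z_r]\le w_r$, and for all $y\ge0$,
\[\prob_r\{Z_r\ge w_r+y\}\le e^{-n_ry^2/2},\qquad\prob_r\{V_r\ge y\}\le\frac{n_r}{\lambda T}\,e^{-n_ry^2/2}.\]
\end{enumerate}
\end{lemma}

\begin{proof}
For every $i\in S_r$ we have $\mu_{b_r}-\mu_i\le Z_r+\hat\mu_{b_r}-\hat\mu_i$. If $b_r$ is eliminated, the empirical leader $i$ survives and has $\hat\mu_{b_r}-\hat\mu_i<-\rho_r$, which gives the first claim. Every survivor has $\hat\mu_{b_r}-\hat\mu_i\le\rho_r$, which gives the second.

Given the past, $S_r$ and $b_r$ are fixed, and Hoeffding's lemma gives $\E_r[e^{s\xi_i}]\le e^{s^2/(8n_r)}$. Hence
\[\E_r[Z_r]=\E_r[\max_{i\in S_r}\xi_i]\le\inf_{s>0}\Big(\frac{\ln K}s+\frac s{8n_r}\Big)=w_r.\]
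Changing one reward vector of the phase changes $Z_r$ by at most $2/n_r$, so McDiarmid's inequality gives the first tail bound. The second follows by replacing $y$ with $x_r+y$ and using $e^{-n_rx_r^2/2}=n_r/(\lambda T)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{indep}]
By Lemma~\ref{phase}, the arm played in phase $r+1$ has gap at most $\sum_{s<r}\ell_s+U_r$. With $J_r=T\ell_r+m_rU_r$, we get $\sum_t\Delta_{I_t}\le1+\sum_rJ_r$. Integrating the tail of $V_r$ gives $T\,\E_r[\ell_r]\le\sqrt{\pi n_r/2}$, so
\begin{equation}\label{eq-h}
\E_r[J_r]\le h_r:=\sqrt{\pi n_r/2}+m_r(2w_r+x_r).
\end{equation}
It remains to show $1+\sum_rh_r\le\bar R$, and we may assume $T\ge2$. We have
\[2w_r+x_r\le\sqrt{2/n_r}\,\big(\sqrt{\ln K}+\sqrt{\ln\lambda}\big)+\sqrt{2\ln(T/n_r)/n_r}.\]
Let $n\in(T/4,T/2]$ be the largest $n_r$. Then $\sum_r\sqrt{\pi n_r/2}\le(2+\sqrt2)\sqrt{\pi T/4}\le3.1\sqrt T$, and
\[\sum_r\frac{m_r}{\sqrt{n_r}}=\frac{2(\sqrt n-1)}{\sqrt2-1}+\frac{T-2n+1}{\sqrt n}\le2\sqrt{2n}+\frac T{\sqrt n}\le(2+\sqrt2)\sqrt T.\]
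The last step holds by convexity in $\sqrt n$, since equality holds at $n=T/4$ and at $n=T/2$. Finally, every round $t$ of phase $r+1$ has $n_r>t/4$, so
\[\sum_rm_r\sqrt{\frac{2\ln(T/n_r)}{n_r}}\le\sqrt{8T}\int_0^1\sqrt{\frac{\ln(4/u)}u}\,du\le\sqrt{8T}\cdot2\sqrt{2+\ln4}\le10.5\sqrt T\]
by the Cauchy--Schwarz inequality. Since $\sqrt2(2+\sqrt2)<5$ and $1+13.6\sqrt T\le15\sqrt T$, the theorem follows.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{dep}}

We split the regret at the phase in which $i^*$ is eliminated. Before that phase, no arm to the right of $i^*$ is played. After it, we reuse \eqref{eq-h}, which holds whatever the active set is.

We need three elementary estimates. For $\delta,n>0$ and a fixed constant $c>0$, comparison with geometric series gives
\begin{equation}\label{eq-geo}
\sum_r\sqrt{n_r}\,e^{-cn_r\delta^2}=O(1/\delta),\qquad\sum_{r:\,n_r\le n}\sqrt{n_r\big(1+\ln(n/n_r)\big)}=O(\sqrt n).
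\end{equation}
Also, if $\prob\{Y\ge y\}\le\theta e^{-ny^2/2}$ for all $y>0$, then
\begin{equation}\label{eq-tail}
\E[Y\,\I\{Y\ge\delta\}]\le\theta\big(\delta+\sqrt{\pi/(2n)}\big)e^{-n\delta^2/2}\le3\theta n^{-1/2}e^{-n\delta^2/4}.
\end{equation}

\begin{proof}[of Theorem~\ref{dep}]
Let $\sigma$ be the $r$ with $i^*\in S_r\setminus S_{r+1}$, and let $\sigma=\infty$ if there is none. For $r<\sigma$ we have $\ell_r=0$, and the arm played in phase $r+1$ is either $i^*$ or has gap in $[\Delta_-,U_r]$. Therefore
\begin{equation}\label{eq-split}
\sum_t\Delta_{I_t}\le\Delta_1+\sum_r2n_rU_r\I\{U_r\ge\Delta_-\}+\sum_rJ_r\I\{\sigma\le r\},
\end{equation}
where only the last sum is present if $i^*=1$.

Consider the first sum. Put $g_r=2w_r+x_r$ and $Y_r=(Z_r-w_r)_+$. Since $U_r\le g_r+Y_r$,
\[U_r\I\{U_r\ge\Delta_-\}\le2g_r\I\{g_r\ge\Delta_-/2\}+2Y_r\I\{Y_r\ge\Delta_-/2\}.\]
By Lemma~\ref{phase}, \eqref{eq-tail} and \eqref{eq-geo}, the terms with $Y_r$ contribute $O(1/\Delta_-)$ in expectation. For the other terms, let $\Gamma=\ln(K\lambda(e+T\Delta_-^2))\ge1$ and $n=16\Gamma/\Delta_-^2$. We have $g_r^2\le4\ln(K\lambda T/n_r)/n_r$ and $\ln(K\lambda T/n)\le\Gamma$. Hence $g_r<\Delta_-/2$ whenever $n_r>n$, and
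\[\sum_{r:\,n_r\le n}n_rg_r\le2\sum_{r:\,n_r\le n}\sqrt{n_r\big(\Gamma+\ln(n/n_r)\big)}=O(\sqrt{n\Gamma})=O(\Gamma/\Delta_-).\]
This bound also absorbs $\Delta_1\le1$.

Now consider the last sum in \eqref{eq-split}. The event $\{\sigma<r\}$ is determined before phase $r$, so \eqref{eq-h} gives $\E[\sum_rJ_r\I\{\sigma<r\}]\le\bar R\,\prob\{\sigma<\infty\}$. If $\sigma=r$, then $\Delta\le\ell_r<V_r$ and
\[J_r\le TV_r+m_r(V_r+2\rho_r)\le2TV_r+2\bar R.\]
Let $\Sigma=\sum_r\sqrt{n_r}e^{-n_r\Delta^2/4}=O(\min\{1/\Delta,\sqrt T\})$. Lemma~\ref{phase} and \eqref{eq-tail} give
\[\prob\{\sigma<\infty\}\le\sum_r\prob\{V_r\ge\Delta\}\le\frac{\Sigma}{\lambda\sqrt T},\qquad\sum_r\E[V_r\I\{V_r\ge\Delta\}]\le\frac{3\Sigma}{\lambda T}.\]
The last sum in \eqref{eq-split} thus has expectation at most $(3\bar R/\sqrt T+6)\Sigma/\lambda$. Since $\bar R/\sqrt T=O(\sqrt{\ln(K\lambda)})$, this is the second term of the theorem.\qed
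\end{proof}

\subsection{Proof of Theorem~\ref{graph}}

The only property of the graph that we use is the following lemma. It is the dual form of the theorem of Harutyunyan et al.~\cite{HLNT18} that the fractional domination number of a directed graph is at most $2\alpha$.

\begin{lemma}\label{turan}
Give the arms of a nonempty set $S$ positive weights $z_i$ with total $W$. Then some $i\in S$ has $\sum_{j\in S:\,i\to j}z_j\ge W/(2\alpha)$, and some $i\in S$ has $\sum_{j\in S:\,j\to i}z_j\ge W/(2\alpha)$.
\end{lemma}

\begin{proof}
By the Motzkin--Straus theorem~\cite{MS65}, the sum of $z_iz_j$ over ordered pairs of distinct nonadjacent arms of $S$ is at most $(1-1/\alpha)W^2$. Every other ordered pair has $i\to j$ or $j\to i$, so $\sum_{i\to j}z_iz_j\ge W^2/(2\alpha)$. Both claims follow by averaging.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{cover}]
Give weight $2^d$ to each arm of $S$ that still needs $d\ge1$ observations. Apply Lemma~\ref{turan} to these arms, and play one that reveals at least a $1/(2\alpha)$ fraction of their weight. This multiplies the total weight by at most $1-1/(4\alpha)$. After at most $\lceil4\alpha\ln(2^nK/\alpha)\rceil$ such plays, the total weight is at most $\alpha$. At most $\alpha$ observations are then missing, and each further play supplies at least one. The number of plays is therefore at most $4\alpha n\ln2+4\alpha(L-1)+1+\alpha\le7\alpha n$. An arm is played only while it needs observations, and it reveals itself, so it is played at most $n$ times.\qed
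\end{proof}

Because no arm is played more than $n$ times, the cost of $\textsc{Cover}$ is controlled by the average of the $\alpha$ largest gaps. This lets us work with the average of the $\alpha$ largest estimation errors, which involves $L$ in place of $\ln K$.

\begin{proof}[of Theorem~\ref{graph}]
Phases $0,\dots,\bar r$ contain at least $T$ rounds and gaps are nonnegative, so it suffices to bound the regret of running them to completion. Note that $\alpha n_{\bar r}\le2T$. Define $b_r,\ell_r,\xi_i,\E_r,\prob_r$ as in Section~\ref{sec-indep}. In phase $r$, let $\zeta=\hat v-\mu_{a_r}$ and $\varepsilon_r=\sqrt{L/n_r}$. For nonnegative numbers $(y_i)_{i\in S}$, let
\[\topa_S(y_i)=\frac1\alpha\max_{S'\subseteq S,\ |S'|\le\alpha}\ \sum_{i\in S'}y_i,\qquad D_r=\topa_{S_r}(|\xi_i|).\]
For every $u\ge0$ we have $D_r\le u+\frac1\alpha\sum_{i\in S_r}(|\xi_i|-u)_+$. Taking $u=\sqrt{L/(2n_r)}$ and integrating Hoeffding's inequality gives
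\[\E_r[D_r]\le u+\frac K\alpha e^{-L}\sqrt{\frac\pi{2n_r}}\le2\varepsilon_r.\]
Also $\E_r|\xi_{b_r}|\le\varepsilon_r$ and $\E_r|\zeta|\le\varepsilon_r$, since both have second moment at most $1/(4n_r)$.

First we bound the gap of the best surviving arm. If $b_r$ is eliminated, then $\mu_{b_r}+\xi_{b_r}<\mu_{a_r}+\zeta-\rho_r$. Since $a_r$ survives, $\ell_r\le(\zeta-\xi_{b_r}-\rho_r)_+$ in all cases. The estimate $\hat v$ uses fresh samples, so two applications of Hoeffding's lemma give $\E_r[e^{s(\zeta-\xi_{b_r})}]\le e^{s^2/(4n_r)}$. Hence $\prob_r\{\zeta-\xi_{b_r}\ge y\}\le e^{-n_ry^2}$ for $y\ge0$, and
\[\E[\ell_r]\le\frac{e^{-n_r\rho_r^2}}{\sqrt{n_r}}=\frac{\sqrt{n_r}}{n_{\bar r}},\qquad\E[\Delta_{b_r}]=\sum_{s<r}\E[\ell_s]\le\frac4{\sqrt{n_{\bar r}}}\le4\varepsilon_r.\]

Next we bound the gap of the reference arm. If $b_r\notin B_r$, then $|B_r|=\alpha$ and $\hat\mu_i\ge\hat\mu_{b_r}$ for all $i\in B_r$. Averaging over $B_r$ gives $\mu_{b_r}-\max_{i\in B_r}\mu_i\le D_r+|\xi_{b_r}|$, and this inequality is trivial if $b_r\in B_r$. The guarantee of MOSS gives $\E[\max_{i\in B_r}\mu_i-\mu_{a_r}]\le49/\sqrt{n_r}$. Thus $\E[\Delta_{a_r}]=O(\varepsilon_r)$. The expected regret of lines~\ref{ln-moss} and~\ref{ln-ref} equals $(\alpha+1)n_r\E[\Delta_{a_r}]=O(\alpha n_r\varepsilon_r)$.

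Finally we bound the regret of line~\ref{ln-cover}. By Lemma~\ref{cover}, in phase $r$ it is at most $n_r$ times the sum of the $7\alpha$ largest gaps in $S_r$, and hence at most $7\alpha n_r\,\topa_{S_r}(\Delta_i)$. In phase $0$ this is at most $14\alpha L\le14\sqrt{\alpha TL}$. Every $i\in S_{r+1}$ satisfies $\Delta_i\le\Delta_{a_r}+|\zeta|+\rho_r+|\xi_i|$, so
\[\E[\topa_{S_{r+1}}(\Delta_i)]\le\E[\Delta_{a_r}+|\zeta|+\rho_r+D_r]=O(\varepsilon_r+\rho_r).\]
Summing over the phases as in \eqref{eq-geo},
\[R_T\le14\sqrt{\alpha TL}+O\Big(\alpha\sum_{r\le\bar r}n_r(\varepsilon_r+\rho_r)\Big)=14\sqrt{\alpha TL}+O\big(\alpha\sqrt{Ln_{\bar r}}\big),\]
which is $O(\sqrt{\alpha TL})$.\qed
\end{proof}

\section{Lower Bound}\label{sec-low}

In this section, we show that Theorems~\ref{indep} and~\ref{graph} are optimal, and that their rates fail for adversarial rewards. Let $G_{K,\alpha}$ be the disjoint union of $\alpha$ one-sided graphs, called {\em chains}, with $K$ arms in total and at least $\lfloor K/\alpha\rfloor$ arms in each. Its independence number is $\alpha$, and $G_{K,1}$ is the one-sided bandit. For $T\ge\alpha L$, put
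\[L_T=\min\Big\{L,\ \ln\frac{eT}{\alpha L}\Big\}.\]
If $T\ge K$, then $T\ge\alpha L$ and $L_T\ge L-\ln L\ge L/2$. We will prove an adversarial lower bound of order $\sqrt{\alpha TLL_T}$.

The idea is as follows. Cut each chain into $N$ blocks of $M$ arms, hide one good arm in some block, and move a front from left to right. In the $d$-th block from the front, ordinary arms are worse than $1/2$ by $\gamma/d$, while the good arm would be better by $\gamma/d$. Playing in that block costs $\gamma/d$ and yields information of order $\sum_{d'\ge d}(\gamma/d')^2\approx\gamma^2/d$. So information has about the same price at every distance. Meanwhile, as the front approaches, the good arm collects an advantage proportional to the harmonic sum $\sum_d\gamma/d$. This sum produces the additional logarithm.

Formally, let $N,M,n$ be positive integers with
\begin{equation}\label{eq-par}
M\ge2^{20},\qquad NM\le\lfloor K/\alpha\rfloor,\qquad nN\le T,\qquad n\ge\tfrac12\alpha N\ln M.
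\end{equation}
Let $H_g=\sum_{d=1}^g1/d$, and set
\[\gamma=\frac1{64}\sqrt{\frac{\alpha N\ln M}{nH_N}}\le\frac14,\qquad A=n\gamma H_N,\qquad v=\frac{\ln M}{44}.\]
Split the first $NM$ arms of each chain into consecutive blocks of size $M$, at positions $1,\dots,N$. Split the first $nN$ rounds into $N$ epochs of length $n$. For a round $t$ in epoch $s$, define the {\em cost} of arm $i$ by
\[c_t(i)=\begin{cases}\gamma/(g-s+1)&\text{if $i$ is in a block at position $g\ge s$,}\\1/2&\text{otherwise.}\end{cases}\]
We write $c_t(B)$ for the common cost of the arms in a block $B$.

In the null instance $\mathcal I_0$, the rewards $X_i^{(t)}$ are independent Bernoulli variables with means $1/2-c_t(i)$. For an arm $j$ in a block at position $g$, the instance $\mathcal I_j$ differs from $\mathcal I_0$ in two ways. Arm $j$ has mean $1/2+c_t(j)$ in rounds $t\le gn$, and all rewards are $0$ after round $gn$. Fix an algorithm, and write $\prob_j$ and $\E_j$ for probability and expectation under $\mathcal I_j$.

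For a block $B$ at position $g$ and an arm $j\in B$, define
\begin{gather*}
C(t)=\sum_{u\le t}c_u(I_u),\qquad W_j=\sum_{u\le gn}c_u(j)\,\I\{I_u=j\},\\
Q_B(t)=\sum_{u\le\min\{t,gn\}}c_u(B)^2\,\I\{I_u\to i\text{ for some }i\in B\}.
\end{gather*}
Here $C$ is the cost paid so far, and $Q_B$ measures the information gathered on $B$. Note that $\sum_{j\in B}W_j\le n\gamma H_g\le A$. Let $\tau_B$ be the first round $t\le gn$ with $Q_B(t)>v$, or $\infty$ if there is none, and let
\[F_B=\{\tau_B<\infty,\ C(\tau_B)\le2A\}.\]
The first lemma says that a budget of $2A$ is enough to explore only a small fraction of the $\alpha N$ blocks.

\begin{lemma}\label{budget}
For every sequence of plays, $\sum_B\I\{F_B\}\le\alpha N/16$.
\end{lemma}

\begin{proof}
We claim that round $t$ increases $\sum_BQ_B$ by at most $2\gamma c_t(I_t)$. Let $t$ be in epoch $s$. Only blocks in the chain of $I_t$ at positions at least $s$ can contribute. If $I_t$ is in the block at position $s+d-1$ with $d\ge1$, the increase is at most $\sum_{d'\ge d}(\gamma/d')^2\le2\gamma^2/d=2\gamma c_t(I_t)$. Otherwise $c_t(I_t)=1/2$, and the increase is at most $2\gamma^2\le\gamma$. This proves the claim.

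Let $t^*$ be the largest $t\in\{0,\dots,nN\}$ with $C(t)\le2A$. Then $\sum_BQ_B(t^*)\le4\gamma A$, and $F_B$ implies $Q_B(t^*)>v$. So the number of blocks for which $F_B$ holds is at most $4\gamma A/v=\frac{176}{4096}\alpha N\le\alpha N/16$.\qed
\end{proof}

The next lemma says that, before time $\tau_B$, the algorithm can neither find a good arm hidden in $B$ nor notice that there is one.

\begin{lemma}\label{hide}
For every block $B$,
\[\frac1M\sum_{j\in B}\E_j[W_j\I\{\tau_B=\infty\}]\le\frac A{32},\qquad\frac1M\sum_{j\in B}\prob_j\{F_B\}\le\prob_0\{F_B\}+\frac1{32}.\]
\end{lemma}

\begin{proof}
Let $g$ be the position of $B$. Stop the history just after the arm of round $\tau_B$ is chosen and before its feedback is seen, or at the end of round $gn$ if $\tau_B=\infty$. This is possible because $Q_B(t)$ depends only on $I_1,\dots,I_t$. Both $\I\{F_B\}$ and $W_j\I\{\tau_B=\infty\}$ are functions of the stopped history.

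For $j\in B$, the density of the stopped history under $\mathcal I_j$ with respect to $\mathcal I_0$ is $\Lambda_j=\prod_{t\le gn}f_{t,j}$. If $t<\tau_B$ and $I_t\to j$, the factor $f_{t,j}$ is the likelihood ratio of $\mathrm{Ber}(1/2+c)$ to $\mathrm{Ber}(1/2-c)$ at $X_j^{(t)}$, where $c=c_t(B)\le1/4$. Otherwise $f_{t,j}=1$.

Under $\mathcal I_0$, given the past and $I_t$, the factors $(f_{t,j})_{j\in B}$ are independent with mean $1$. Hence $\E_0[\Lambda_j]=1$, and $\E_0[\Lambda_j\Lambda_k]=1$ for $j\ne k$. A nontrivial factor has conditional second moment
\[1+\frac{4c^2}{1/4-c^2}\le e^{22c^2}.\]
So the running product of $f_{t,j}^2e^{-22c_t(B)^2}$ over the nontrivial factors is a supermartingale. The sum of $c_t(B)^2$ over these factors is at most $v$, and therefore $\E_0[\Lambda_j^2]\le e^{22v}=\sqrt M$.

Since $\sum_{j\in B}W_j\le A$, the first average in the lemma is at most
\[\frac AM\,\E_0\Big[\max_{j\in B}\Lambda_j\Big]\le\frac AM\Big(\sum_{j\in B}\E_0[\Lambda_j^2]\Big)^{1/2}\le AM^{-1/4}.\]
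The $\Lambda_j$ are uncorrelated, so their average $\bar\Lambda$ has variance at most $M^{-1/2}$. The second average in the lemma is then
\[\E_0[\bar\Lambda\,\I\{F_B\}]\le\prob_0\{F_B\}+\E_0|\bar\Lambda-1|\le\prob_0\{F_B\}+M^{-1/4}.\]
Finally, $M^{-1/4}\le1/32$.\qed
\end{proof}

Together, the two lemmas show that the algorithm misses a constant fraction of the advantage of the good arm.

\begin{lemma}\label{core}
Under \eqref{eq-par}, there is an arm $j$ with
\[\E_j\Big[\sum_{t=1}^T\big(X_j^{(t)}-X_{I_t}^{(t)}\big)\Big]\ge\frac A4=\frac1{256}\sqrt{\alpha nNH_N\ln M}.\]
\end{lemma}

\begin{proof}
For $j$ in a block $B$ at position $g$, the left side equals $n\gamma H_g+\E_j[C(gn)-2W_j]$. If $C(gn)>2A$, then $C(gn)-2W_j\ge0$. If $C(gn)\le2A$, then either $\tau_B=\infty$ or $F_B$ holds. In all cases,
\[C(gn)-2W_j\ge-2W_j\I\{\tau_B=\infty\}-2A\,\I\{F_B\}.\]
Now average over the $\alpha NM$ arms $j$ in the blocks. Chebyshev's sum inequality gives $\frac1N\sum_gH_g=\frac1N\sum_d\frac{N-d+1}d\ge H_N/2$. By Lemmas~\ref{budget} and~\ref{hide}, the average is at least
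\[\frac A2-\frac{2A}{32}-2A\Big(\frac1{16}+\frac1{32}\Big)=\frac A4.\]
Some $j$ attains at least the average.\qed
\end{proof}

\begin{theorem}[Regret lower bounds]\label{lower}
Let $1\le\alpha\le K$ and $T\ge\alpha L$. On $G_{K,\alpha}$, every algorithm has regret $\Omega(\sqrt{\alpha TL})$ on some stochastic instance, and regret $\Omega(\sqrt{\alpha TLL_T})$ on some adversarial reward sequence.
\end{theorem}

The stochastic part is known for large $T$~\cite{ZC19,CHZ24}. We include it because it is the case $N=1$ of the same construction.

\begin{proof}
Let $k=\lfloor K/\alpha\rfloor$. If $k<2^{40}$, then $L_T\le L=O(1)$, and a stochastic lower bound of $\Omega(\sqrt{\alpha T})$ gives both claims. For $\alpha\ge2$, give all arms of a chain the same reward and apply the lower bound $\frac1{20}\min\{\sqrt{\alpha T},T\}$ for $\alpha$-armed Bernoulli bandits~\cite{ACFS02}. For $\alpha=1$, give arms $2,\dots,K$ the same reward and apply the standard $\Omega(\sqrt T)$ bound for two Bernoulli arms with full information.

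Suppose $k\ge2^{40}$, and let $M=\lfloor\sqrt k\rfloor$. Then $\ln M\le L\le1+2\ln(M+1)\le3\ln M$. The choice $N=1$, $n=T$ satisfies \eqref{eq-par} and makes every $\mathcal I_j$ a stochastic instance, so Lemma~\ref{core} gives the first claim.

For the second claim, take
\[N=\min\big\{M,\ \big\lfloor\sqrt{T/(\alpha L)}\big\rfloor\big\},\qquad n=\lfloor T/N\rfloor.\]
Then $n\ge T/(2N)\ge\alpha LN/2$, so \eqref{eq-par} holds. We have $H_N\ge\max\{1,\ln(N+1)\}$. If $N=M$, this gives $L\le3H_N$. Otherwise $\ln(eT/(\alpha L))\le1+2\ln(N+1)\le3H_N$. In both cases $H_N\ge L_T/3$, so Lemma~\ref{core} gives expected regret at least $\sqrt{\alpha TLL_T}/1100$ against some arm $j$ under $\mathcal I_j$. The rewards of $\mathcal I_j$ are drawn independently of the algorithm, so some fixed reward sequence gives at least this regret.\qed
\end{proof}

The adversarial lower bound cannot be improved. The matching upper bound is an adaptation of the Tsallis entropy method of \cite{ZL19,EECC23} and the integral estimate of \cite{CGGG17}, and we claim no novelty for its method. The proof is in Appendix~\ref{app-adv}.

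\begin{theorem}[Matching adversarial upper bound]\label{adv}
For every directed graph with all self-loops and every $T\ge\alpha L$, there is an algorithm with adversarial regret at most $11\sqrt{\alpha TLL_T}$.
\end{theorem}

\begin{corollary}
For $T\ge K$, the minimax regret of the one-sided full-information bandit is $\Theta(\sqrt{T\ln K})$ for stochastic rewards and $\Theta(\sqrt T\ln K)$ for adversarial rewards.
\end{corollary}

Finally, we justify the remark after Theorem~\ref{dep}. The proof is in Appendix~\ref{app-trade}.

\begin{proposition}\label{tradeoff}
Let $K=2$ and $1\le\kappa\le\sqrt T/16$. Suppose that an algorithm has regret at most $\kappa\sqrt T$ on all stochastic one-sided instances. Then on some instance with $i^*=1$ and $\Delta=T^{-1/2}$, its regret is at least $e^{-250\kappa^2}/(8\Delta)$.
\end{proposition}

ELIM keeps the best arm with probability at least $1-2/T$~\cite[Lemma~2]{ZC19}, so its regret is at most $2$ when $i^*=1$. By Proposition~\ref{tradeoff}, its worst-case regret is $\Omega(\sqrt{T\ln T})$.

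\section{Conclusion and Further Work}

We have determined, up to absolute constants, the stochastic and adversarial minimax regret of the one-sided full-information bandit, and of the worst directed graph with self-loops for each $K$ and $\alpha$. For $T\ge K$ the two rates differ by a factor of order $\sqrt{\ln(eK/\alpha)}$.

Several questions remain. We do not know the optimal leading constant in Theorem~\ref{indep}, or whether one algorithm can attain both minimax rates without being told the setting. It would also be interesting to characterize the graphs on which the two rates differ. Our results are theoretical, and they do not address the question raised in \cite{ZC19} of a tight analysis of UCB-N under one-sided feedback.

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{adv}}\label{app-adv}

We use the standard bound for follow-the-regularized-leader with Tsallis entropy (see, e.g., \cite{EECC23}). Let $\beta\in(0,1)$ and $\eta>0$, and let $\hat y_1,\hat y_2,\dots$ be nonnegative vectors. Let $q_t$ minimize $\eta\sum_{s<t}\langle q,\hat y_s\rangle-\frac1\beta\sum_iq_i^{1-\beta}$ over the probability simplex. Then $q_t$ has positive coordinates, and for every arm $j$,
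\begin{equation}\label{eq-ftrl}
\sum_t\big(\langle q_t,\hat y_t\rangle-\hat y_{t,j}\big)\le\frac{K^\beta}{\beta\eta}+\frac\eta{2(1-\beta)}\sum_t\sum_iq_{t,i}^{1+\beta}\,\hat y_{t,i}^2.
\end{equation}

\begin{proof}[of Theorem~\ref{adv}]
By Lemma~\ref{turan} and the minimax theorem, there is a distribution $u$ with $\sum_{j\to i}u_j\ge1/(2\alpha)$ for every $i$. Set $\beta=1/(2L)$ and $\theta=\frac12\sqrt{\alpha L/T}$, both at most $1/2$. Draw $I_t$ from $(1-\theta)q_t+\theta u$, let $P_{t,i}$ be the conditional probability that $I_t\to i$, and put
\[\hat y_{t,i}=(1-X_i^{(t)})\,\I\{I_t\to i\}/P_{t,i}.\]
This estimate has conditional mean $1-X_i^{(t)}$ and conditional second moment at most $1/P_{t,i}$.

Fix $t$ and drop it from the notation. Remove the arms one at a time, each time choosing the arm given by the second claim of Lemma~\ref{turan} for the remaining arms with weights $q$. Let $s_i$ be the total weight remaining just before $i$ is removed. The intervals $(s_i-q_i,s_i]$ partition $(0,1]$, and
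\[P_i\ge\frac{\theta+(1-\theta)s_i}{2\alpha},\qquad P_i\ge\frac{q_i}2.\]
Therefore
\begin{align*}
\sum_i\frac{q_i^{1+\beta}}{P_i}&\le2^\beta\sum_iq_iP_i^{\beta-1}\le2\alpha^{1-\beta}\int_0^1\big(\theta+(1-\theta)s\big)^{\beta-1}ds\\
&\le4\alpha^{1-\beta}\int_\theta^1x^{\beta-1}dx\le4\alpha^{1-\beta}\min\Big\{\frac1\beta,\ln\frac1\theta\Big\}\le8\alpha^{1-\beta}L_T.
\end{align*}
Taking expectations in \eqref{eq-ftrl} gives $R_T\le\theta T+2LK^\beta/\eta+8\eta T\alpha^{1-\beta}L_T$. Since $(K/\alpha)^\beta\le\sqrt e$, the best $\eta$ yields $R_T\le(\frac12+8e^{1/4})\sqrt{\alpha TLL_T}\le11\sqrt{\alpha TLL_T}$.\qed
\end{proof}

\section{Proof of Proposition~\ref{tradeoff}}\label{app-trade}

\begin{proof}
Let arm $1$ have constant reward $1/2$. Let arm $2$ be Bernoulli with mean $1/2-\Delta$ in instance $\nu$ and mean $1/2+4\kappa\Delta$ in instance $\nu'$, where $\Delta=T^{-1/2}$. Let $p$ and $p'$ be the probabilities, under $\nu$ and $\nu'$, that arm $2$ is played at least $T/2$ times.

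Under $\nu'$, the regret assumption implies that arm $1$ is played at most $T/4$ times in expectation, so $p'\ge1/2$. The Kullback--Leibler divergence of the full reward sequence under $\nu'$ from that under $\nu$ is at most $T(5\kappa\Delta)^2/(1/4-\Delta^2)\le125\kappa^2$. By data processing, $p'\ln(1/p)-\ln2\le125\kappa^2$, so $p\ge\frac14e^{-250\kappa^2}$. The regret under $\nu$ is at least $p\Delta T/2\ge e^{-250\kappa^2}/(8\Delta)$.\qed
\end{proof}

\end{document}
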